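\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Weight Spectra of All Quasi-Perfect Binary Linear Codes with Distance 4, Redundancy $r\ge7$\\ and Length at Least $2^{r-2}-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known recursions express the weight spectrum of a quasi-perfect binary $[n,n-r,4]$ code with $n\ge2^{r-2}+2$ through the spectrum of a shorter code, which is left undetermined. For $r\ge7$ we describe all quasi-perfect $[n,n-r,4]$ codes with $n\ge2^{r-2}-1$ and give their spectra by a closed formula in the Walsh coefficients of the Boolean functions that define the code. In particular, no such code has length $2^{r-2}$. The formula extends to $n=2^{r-2}-k$ for all $k\le2^{r-2}/(8\sqrt r)$, with a starting term which we bound in terms of $k$ but do not list for $k\ge2$. The underlying description of the codes fails if the constant 8 is replaced by 1.
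\end{abstract}

\section{Introduction}
The weight spectrum of a linear code governs its probability of undetected error and much of its behaviour on the erasure channel. For binary codes with distance 4, which protect computer memory, the basic objects are the quasi-perfect codes, since all the others are their shortenings.

Davydov and Tombak \cite{DT} proved that every quasi-perfect $[n,n-r,4]$ code with $n\ge2^{r-2}+2$ comes by repeated doubling from a code of length $2^g+1$ and redundancy $g+2$. Afanassiev and Davydov \cite[Theorems 7, 8]{AD} found how the spectra of a code and of its dual change under doubling. Related identities are used for factorial designs \cite{CC,XC}. These results need the spectrum of the starting code as an input, and they do not reach the codes with $n\le 2^{r-2}+1$ that are not doubles.

We replace doubling by another operation, called grafting below, and obtain the following for $r\ge5$.

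$\bullet$ For $n>2^{r-2}$ we give the spectra of all quasi-perfect $[n,n-r,4]$ codes, the starting codes included, by a closed formula (Theorem \ref{th_main}). Its input is a sequence of Boolean functions, and we say exactly which sequences occur.

$\bullet$ For $n=2^{r-2}$ there is no such code (Theorem \ref{th_codes}). As far as we know, for general $r$ this has only been conjectured; see \cite{DFP} for work on these lengths.

$\bullet$ For $n=2^{r-2}-1$, $r\ge7$, the codes form two explicit families, and the formula gives their spectra.

$\bullet$ The formula remains valid in the whole range
\begin{equation}\label{eq_range}
r\ge5,\qquad n\ge2^{r-2}\Bigl(1-\frac1{8\sqrt r}\Bigr).
\end{equation}
For $n=2^{r-2}-k$, $k\ge2$, it involves, besides Boolean functions, a configuration of size bounded in terms of $k$. We do not enumerate these configurations.

Thus for quasi-perfect codes the main theorem of \cite{AD} is freed of its unknown input and carried below the threshold of \cite{DT}. The recursion of \cite{AD} also applies to doubled codes that are not quasi-perfect; we do not consider those.

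\section{Quasi-perfect codes created by the grafting construction}

\subsection{Caps and trios}
A \emph{cap} is a set $S\subset\F^r$ with $0\notin S+S+S$. It is \emph{complete} if $S\cup(S+S)=\F^r$. The columns of a parity check matrix of an $[n,n-r,4]$ code form a cap, and the code is quasi-perfect (has covering radius 2) exactly when the cap is complete. Conversely, a complete cap satisfying \eqref{eq_range} gives a quasi-perfect $[n,n-r,4]$ code, because the Hamming bound excludes distance 5. The complement of a hyperplane gives the extended Hamming code. For a set $S$ of vectors we write $\wh S(\gamma)=\sum_{s\in S}(-1)^{\gamma\cdot s}$.

\begin{definition}
A \emph{trio} in $\F^g$ is a triple $T=(X,Y,Z)$ of nonempty subsets, its \emph{classes}, with $0\notin X+Y+Z$. It is \emph{maximal} if each class is the complement of the sum of the other two. Its \emph{excess} is $\eps=|X|+|Y|+|Z|-2^g$.
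\end{definition}

Let $v_1,v_2,v_3$ be the nonzero vectors of $\F^2$ and let $r=g+2$. A trio defines the cap
\[
S(T)=(X\times\{v_1\})\cup(Y\times\{v_2\})\cup(Z\times\{v_3\})\subset\F^r
\]
of size $n=2^{r-2}+\eps$. Looking at the last two coordinates, we see that $S(T)$ is complete if and only if $T$ is maximal and
\begin{equation}\label{eq_cover}
(X+X)\cup(Y+Y)\cup(Z+Z)=\F^g.
\end{equation}
One may permute the classes, apply a linear automorphism of $\F^g$, or translate two classes by the same vector. Each operation changes $S(T)$ by a linear automorphism of $\F^r$. Trios related by such operations are called \emph{equivalent}.

\begin{definition}
Let $K=\F^h$ and $m\ge0$. A \emph{block trio} is a trio in $K\times\F^m$ with $X\subseteq K=K\times\{0\}$,
\[
Y=\bigcup_{u\in\F^m}Y_u\times\{u\},\qquad Z=\bigcup_{u\in\F^m}Z_u\times\{u\},
\]
in which every block $u$ is of one of two kinds:

$\bullet$ \emph{mixed}: $Y_u$ and $Z_u$ are both nonempty;

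$\bullet$ \emph{regular}: $(Y_u,Z_u)$ is $(K,\emptyset)$ or $(\emptyset,K)$. We then put $f(u)=0$ or $f(u)=1$, respectively.
\end{definition}

Denote by $M$ the set of mixed blocks and put
\[
\kappa_u=2^h-|Y_u|-|Z_u|,\quad W_f(\eta)=\sum_{u\notin M}(-1)^{f(u)+\eta\cdot u}.
\]
So $W_f$ is the Walsh transform of $f$ on its domain, and
\begin{equation}\label{eq_excess}
\eps=|X|-\sum_{u\in M}\kappa_u.
\end{equation}

\begin{definition}
Take a trio $T$ in $K$, list its classes in any order as $(X,Y_0,Z_0)$, and choose $m\ge1$ and any function $f:\F^m\setminus\{0\}\to\F$. The block trio with these data and $M=\{0\}$ is obtained from $T$ by \emph{grafting}.
\end{definition}

If $H$ has the columns $S(T)$, then, up to the order of rows, grafting creates the matrix
\[
\left[\begin{array}{c|c|c|c}
B_0&B_1&\ldots&B_{2^m-1}\\\hline
H&E_{f(1)}&\ldots&E_{f(2^m-1)}
\end{array}\right].
\]
Here all columns of $B_u$ equal $u$, while $E_0$ and $E_1$ have the column sets $K\times\{v_2\}$ and $K\times\{v_3\}$. Repeated doubling would put $H$ in every lower block.

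We shall start from three types of block trios.

$\bullet$ \emph{Type I.} $X=K=\F^h$, $h\ge0$, $M=\emptyset$, and $f$ is a nonconstant function on $\F^m$. Here $\eps=2^h$.

$\bullet$ \emph{Type II.} $h=4$, $m=0$, $X=Y$ is the set of vectors of weight at most 1, and $Z$ is the set of vectors of weight at least 3. Here $\eps=-1$.

$\bullet$ \emph{Type III.} $h=2$, $X=K\setminus\{0\}$, $M=\{0,e\}$ with $e\ne0$, $Y_u=Z_u=\{0\}$ for $u\in M$, and $f$ is a function on $\F^m\setminus M$. Here $\eps=-1$.

These objects have a history. Trios are taken from the proof of Kemperman's theorem \cite{Kemp} by Boothby, DeVos and Montejano \cite{BDM}. Type I and grafting correspond to their pure and impure beats, and the case $\eps>0$ of Lemma \ref{lem_trios} below is essentially Kemperman's theorem for $\F^g$. Sumsets corresponding to $\eps=0$ were described in all abelian groups by Grynkiewicz \cite{Gr}. The structure of complete caps with $n>2^{r-2}$ was studied by Bruen and Wehlau \cite{BW}. The caps of Type I with $h=0$ and those of Type III appear, with conditions for completeness, in Wehlau's paper \cite{Weh}, which also uses the decomposition into blocks.

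Write $\partial_af(u)=f(u)+f(u+a)$.

\begin{lemma}\label{lem_complete}
\emph{(a)} Let $T'$ be obtained from $T$ by grafting. Then $T'$ and $T$ have the same excess, and $T'$ is maximal if and only if $T$ is. In that case $S(T')$ is complete.

\emph{(b)} A trio of Type I is maximal if and only if every $\partial_af$, $a\ne0$, takes the value 1. Its cap is complete if and only if every such $\partial_af$ takes both values.

\emph{(c)} The trio of Type II is maximal. Its cap is not complete.

\emph{(d)} A trio of Type III is maximal if and only if $\partial_ef$ takes the value 1. Its cap is complete if and only if $\partial_ef$ takes both values.
\end{lemma}
\begin{proof}
In a regular block, each of $Y_u,Z_u$ is the complement of $X$ plus the other. Moreover, if $0\in M$ and $u$ is regular, then adding the blocks $0$ and $u$ shows that $K\times\{u\}$ lies both in $Y+Z$ and in $(Y+Y)\cup(Z+Z)$.

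(a) The excess is preserved by \eqref{eq_excess}. By the above, maximality has to be checked only in block $0$. There the three sums are $X+Y_0$, $X+Z_0$ and $Y_0+Z_0$, as for $T$. Condition \eqref{eq_cover} holds because a regular block added to itself covers block $0$.

(b) $Y+Z$ is the union of the cosets $K\times\{a\}$ for which $\partial_af$ takes the value 1. The left side of \eqref{eq_cover} is the union of those for which it takes the value 0.

(c) $X+Y$ is the set of vectors of weight at most 2, and so are $X+X$, $Y+Y$, $Z+Z$. The set $X+Z=Y+Z$ consists of the vectors of weight at least 2.

(d) In the mixed blocks, $X+Y_u=X+Z_u=K\setminus\{0\}$, as required. In block $0$, the set $Y+Z$ has only the zero vector, and $X+X=K$. It remains to consider $K\times\{e\}$, where sums of mixed blocks give only $(0,e)$. This coset lies in $Y+Z$ exactly when $\partial_ef$ takes the value 1, and in $(Y+Y)\cup(Z+Z)$ exactly when it takes the value 0.
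\end{proof}

\begin{theorem}\label{th_codes}
Assume \eqref{eq_range} and put $\eps=n-2^{r-2}$. Every quasi-perfect $[n,n-r,4]$ code other than the extended Hamming code has a parity check matrix with column set $S(T_q)$, where $T_q$ is obtained by $q\ge0$ graftings from a maximal block trio $T_0$. Moreover:

\emph{(i)} if $\eps>0$, then $T_0$ is of Type I;

\emph{(ii)} $\eps=0$ is impossible;

\emph{(iii)} if $\eps=-1$, then $T_0$ is of Type II or III;

\emph{(iv)} if $\eps=-k<0$, then in $T_0$ the set $X$ affinely spans $K$, $h+1\le|X|\le5k$, and $1\le|M|\le(k+3)/2$.

Conversely, if $T_0$ is maximal and $q\ge1$, then $S(T_q)$ is complete for every choice of the graftings.
\end{theorem}

For $q=0$ and Types I--III, completeness is decided by Lemma \ref{lem_complete}. Note that \eqref{eq_range} includes $n=2^{r-2}-1$ for all $r\ge7$. The rest of this section proves Theorem \ref{th_codes}.

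\subsection{Reduction to trios}
For $n>2^{r-2}$ the next lemma is known \cite{DT,BW}. Counting in the cosets of the span of a shortest odd circuit is an idea of Geelen \cite{Gee}. We also use Kleitman's theorem \cite{Kl}: if $\ell>2s$, a subset of $\F^\ell$ of Hamming diameter at most $2s$ has at most $\sum_{i\le s}\binom\ell i$ elements. Put $c_j=\binom{2j}j$, and recall that
\[
\frac1{2\sqrt j}\le\frac{c_j}{4^j}\le\frac1{\sqrt{2j+1}}.
\]

\begin{lemma}\label{lem_codim}
A cap $S\subset\F^r$ whose size $n$ satisfies \eqref{eq_range} is disjoint from some subspace of codimension 2.
\end{lemma}
\begin{proof}
Let $N=2^r$. For $r\le6$, \eqref{eq_range} means $n\ge N/4$, and for $r\ge7$ we have $8\sqrt r>21$. So $n>5N/21$. Parseval's identity and the cap property give
\[
\sum_{\gamma\ne0}\wh S(\gamma)^2=n(N-n),\qquad\sum_{\gamma\ne0}\wh S(\gamma)^3=-n^3.
\]
Hence $\wh S(\gamma)\le-n^2/(N-n)$ for some $\gamma\ne0$. Put $S_i=\{s\in S:\gamma\cdot s=i\}$. Then
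\begin{equation}\label{eq_S1}
|S_1|=\frac{n-\wh S(\gamma)}2\ge\frac n{N-n}\cdot\frac N2>\frac5{16}\cdot\frac N2.
\end{equation}
If no subset of $S_0$ of odd size has sum zero, then some linear form equals 1 on $S_0$. The common kernel of this form and $\gamma$ misses $S$, and we are done.

Otherwise let $\{a_0,\ldots,a_{2j}\}$ be a smallest such subset; $j\ge2$. No nonempty proper subset of it has sum zero, since that subset or its complement would have odd size. So it spans a space $V\subseteq\gamma^\perp$ of dimension $2j<r$. Choose coordinates in $V$ such that $a_0$ is the all-one vector $\mathbf1$ and $a_i=\mathbf1+e_i$ for $1\le i\le2j$, where $e_i$ are the unit vectors. This is possible because these $2j$ vectors are independent and have sum $\mathbf1$.

Two points of $S_1$ in one coset of $V$ cannot differ by any $a_i$, so their distance is at most $2j-2$. By Kleitman's theorem, the coset has at most $(4^j-c_j)/2$ points of $S_1$. For $j=2$ this is 5 out of 16, contrary to \eqref{eq_S1}. Thus $j\ge3$.

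Let $s\ne s'$ be points of $S_0$ in one coset of $V$. Then $s+s'=\sum_{i\in I}a_i=\sum_{i\notin I}a_i$ for some $I$ of even size. This gives an odd number $2j+3-|I|$ of elements of $S_0$ with sum zero. Repeated elements cancel in pairs, so minimality forces $|I|=2$. Hence $s,s'$ are at distance at most 2, and the coset has at most $2j+1$ points of $S_0$.

Each side of the hyperplane $\gamma^\perp$ consists of $N/(2\cdot4^j)$ cosets of $V$. Therefore
\[
n\le\frac N4\Bigl(1-\frac{c_j-4j-2}{4^j}\Bigr).
\]
The ratio $(4j+2)/c_j$ decreases and equals $7/10$ at $j=3$. So the subtracted fraction is at least $3/(20\sqrt j)>1/(8\sqrt r)$, contrary to \eqref{eq_range}.
\end{proof}

\begin{remark}
Lemma \ref{lem_codim} and Theorem \ref{th_codes} fail for every odd $r=2j+1\ge7$ if 8 is replaced by 1 in \eqref{eq_range}. We use an example of the kind given by Geelen and Nelson \cite{GN}. In $\F^{2j}\times\F$ take the points $(a_i,0)$, with $a_i$ as above, and all points $(b,1)$ with $b$ of weight at most $j-1$. They form a cap of size greater than $2^{r-2}(1-1/\sqrt r)$. Suppose that a linear map $\varphi$ to $\F^2$ vanishes nowhere on it. Every vector of $J=\varphi(\F^{2j}\times\{0\})$ is a sum of at most two vectors $\varphi(e_i,0)$, so $\varphi(0,1)\notin J$. Then $\dim J\le1$, and all $\varphi(a_i,0)$ equal the same nonzero vector. This contradicts $\sum a_i=0$. So this cap, and every complete cap containing it, meets all subspaces of codimension 2.
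\end{remark}

\subsection{Maximal trios}
We need two results on sumsets. Kneser's theorem \cite{Kn} states that $|X+Y|\ge|X+P|+|Y+P|-|P|$ for nonempty $X,Y\subseteq\F^h$, where $P$ is the group of periods of $X+Y$. The second result is \cite[Theorem 1]{EZ}, written in terms of the break points of its piecewise linear bound.

\begin{theorem}[Even-Zohar]\label{th_EZ}
Let $X$ affinely span $K=\F^h$ and $|X|\le\frac34|K|$. Let $\tau$ be the largest positive integer with $|X|\le(\tau+1)2^{-\tau}|K|$. Put
\[
b_j=2^{1-\tau}\sum_{i=0}^{j}\binom{\tau-1}i,\qquad-1\le j\le\tau.
\]
Define $\Phi$ on $[0,1]$ by $\Phi(b_{j-1})=b_j$, $0\le j\le\tau$, and linear interpolation. Then $|X+Y|\ge\Phi(|Y|/|K|)\,|K|$ for every nonempty $Y\subseteq K$.
\end{theorem}

\begin{lemma}\label{lem_span}
Let $(X,Y,Z)$ be a trio in $K=\F^h$ in which $X$ is a smallest class and affinely spans $K$. Then $|X|\le\frac5{16}|K|$ and $\eps\le-|X|/5$.
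\end{lemma}
\begin{proof}
Let $x,y,z$ be the densities of the classes in $K$. A translate of $X$ is disjoint from $Y$, so $x\le1/2$ and $\tau\ge3$. By the choice of $\tau$,
\[
y,z\ge x>(\tau+2)2^{-\tau-1}>b_0.
\]
Since $X+Y$ misses $Z$, Theorem \ref{th_EZ} gives
\[
\Phi(y)\le1-z<1-b_0=b_{\tau-2}=\Phi(b_{\tau-3}).
\]
As $\Phi$ is nondecreasing, $b_0<y<b_{\tau-3}$. Hence $\tau\ge4$ and $x\le5/16$. For $0\le j\le\tau-3$ we have
\[
\Phi(b_j)-b_j=2^{1-\tau}\binom{\tau-1}{j+1}\ge2^{1-\tau}(\tau-1).
\]
By interpolation, the same bound holds for $\Phi(y)-y$. So
\[
1-y-z\ge\frac{2(\tau-1)}{2^\tau}\ge\frac{2(\tau-1)}{\tau+1}\,x\ge\frac65\,x.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_trios}
Every maximal trio is equivalent to one obtained by $q\ge0$ graftings from a maximal block trio $T_0$, and statements \emph{(i)--(iv)} of Theorem \ref{th_codes} hold for its excess $\eps$.
\end{lemma}
\begin{proof}
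We use induction on the dimension. Let $X$ be a smallest class. After a translation, $0\in X$. Let $K$ be the span of $X$, let $h=\dim K\le|X|-1$, and write the space as $K\times\F^m$. By maximality, $Y_u=K\setminus(X+Z_u)$ and $Z_u=K\setminus(X+Y_u)$. So every block is regular or mixed. Put $k=-\eps$.

\textbf{Case 1: $M=\emptyset$.} Then $Y+Z$ misses $K$, so $X=K$ by maximality. The trio is of Type I, and $\eps>0$.

\textbf{Case 2: $|M|=1$, $m\ge1$.} Translate $Y$ and $Z$ so that $M=\{0\}$. The trio is then obtained by grafting from $(X,Y_0,Z_0)$, which is maximal and has the same excess by Lemma \ref{lem_complete}(a). Apply the induction hypothesis to it. Its equivalences extend to $K\times\F^m$ and keep the regular blocks regular.

\textbf{Case 3: $m=0$.} Here $|M|=1$. Lemma \ref{lem_span} gives $k>0$ and $|X|\le5k$.

Let $k=1$. Then $h+1\le|X|\le\min\{5,\,5\cdot2^{h-4}\}$, so $h=4$ and $|X|=5$. The classes have 15 points in all, so $|Y|=|Z|=5$. We may take $X=\{0,e_1,\ldots,e_4\}$. Then $Y$ and $Z$ are disjoint, and no edge of the 4-cube joins them.

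Call \emph{even} the side of the cube's bipartition that contains at least three points of $Y$. The even non-neighbours of an odd vertex are the neighbours of its antipode. So two odd vertices have at most two common even non-neighbours. Hence $Z$ has at most one odd point and at least four even ones. By the same argument, this holds for $Y$ too. Thus $Y$ and $Z$ split the eight even vertices equally, and $Y$ has one odd point $p$. The neighbours of $p$ are not in $Z$, so $Y=p+X$. Translating $Y$ and $Z$ by $p$ gives Type II.

\textbf{Case 4: $|M|\ge2$.} Let $u\in M$, so that $X+Y_u\ne K$, and let $P$ be the group of periods of $X+Y_u$. The set $X$ meets at least three cosets of $P$. Indeed, otherwise $X+P$ would be a subgroup containing $X$, which gives $X+P=K$ and $X+Y_u=K$. So $|X|\ge3$, and by Kneser's theorem
\[
\kappa_u=|X+Y_u|-|Y_u|\ge|X+P|-|P|\ge\tfrac23|X|.
\]
Now \eqref{eq_excess} gives $k\ge|X|(2|M|-3)/3$. Hence $k>0$, $|X|\le3k$ and $|M|\le(k+3)/2$.

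Let $k=1$. Then $|X|=3$, $h=2$ and $|M|=2$. Translate $X$ and $Y$ so that $X=K\setminus\{0\}$. In a mixed block $Y_u+Z_u=\{0\}$, so $Y_u=Z_u$ is a single point. Let $p,p'$ be the two resulting points of $Y\cap Z$. Translate $Y$ and $Z$ by $p$, and choose a complement of $K$ containing $p+p'$. This gives Type III.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_codes}]
By Lemma \ref{lem_codim} we may assume that the complete cap $S$ misses $\F^{r-2}\times\{0\}$. If it also misses some $\F^{r-2}\times\{v_i\}$, then it lies in the complement of a hyperplane and, being complete, equals it. This is the extended Hamming code. Otherwise $S=S(T)$ for a maximal trio $T$, and Lemma \ref{lem_trios} applies. The converse is Lemma \ref{lem_complete}(a).
\end{proof}

\section{Weight spectrum of codes created by the grafting construction}
Let $A_w$ and $A_w^\perp$ be the numbers of words of weight $w$ in an $[n,n-r]$ code and in its dual. We record the dual spectrum as
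\[
D(t)=\sum_wA_w^\perp t^{n-2w}=\sum_sD_st^s.
\]
By the MacWilliams identities \cite{MWS},
\begin{equation}\label{eq_MW}
A_w=\frac1{2^r}\sum_sD_s\sum_{j=0}^w(-1)^j\binom{\frac{n-s}2}j\binom{\frac{n+s}2}{w-j},
\end{equation}
so a formula for $D$ gives both spectra. For the extended Hamming code, $D=t^n+t^{-n}+2^r-2$. Define
\[
Q(x,\alpha,\beta)=t^x(t^\alpha+t^{-\alpha})+t^{-x}(t^\beta+t^{-\beta}).
\]

Let $T_0,\ldots,T_q$ be the successive trios in Theorem \ref{th_codes}, with $T_i$ in $\F^{g_i}$ and $g_q=r-2$. Let $f_i$ be the function used in the $i$th grafting; it has $m_i=g_i-g_{i-1}$ variables. Let $x_i,y_i,z_i$ be the class sizes of $T_{i-1}$, in the order chosen for that grafting. The class sizes of $T_i$ are then
\[
x_i,\quad y_i+2^{g_{i-1}}|f_i^{-1}(0)|,\quad z_i+2^{g_{i-1}}|f_i^{-1}(1)|.
\]
Denote the class sizes of $T_q$ by $x,y,z$. The symbols $h$, $m$, $f$, $M$, $X$, $Y_u$, $Z_u$ in the theorem refer to $T_0$.

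\begin{theorem}\label{th_main}
Assume \eqref{eq_range}. Let a quasi-perfect $[n,n-r,4]$ code other than the extended Hamming code be presented as in Theorem \ref{th_codes}, and let $\eps=n-2^{r-2}$. Its weight spectrum is given by \eqref{eq_MW} with
\begin{equation}\label{eq_main}
D(t)=Q(x,y+z,y-z)+\sum_{i=0}^q2^{r-2-g_i}R_i,
\end{equation}
where, for $1\le i\le q$,
\[
R_i=\!\!\sum_{\eta\in\F^{m_i}\setminus\{0\}}\!\!Q\bigl(x_i,\,x_i-\eps,\,y_i-z_i+2^{g_{i-1}}W_{f_i}(\eta)\bigr).
\]

\emph{(i)} If $n>2^{r-2}$, then $\eps=2^h$ and
\begin{equation}\label{eq_I}
R_0=2^{m+2}(\eps-1)+\sum_{\eta\ne0}Q\bigl(\eps,0,\eps W_f(\eta)\bigr).
\end{equation}

\emph{(ii)} If $n=2^{r-2}-1$, then for Type II
\begin{equation}\label{eq_II}
R_0=25t^3+30t^{-1}+5t^{-9},
\end{equation}
and for Type III
\begin{align}
R_0={}&3\cdot2^{m-1}(t^3+4t+2t^{-1}+t^{-5})\notag\\
&+\sum_{\eta\ne0}Q\bigl(3,\,2+2(-1)^{\eta\cdot e},\,4W_f(\eta)\bigr).\label{eq_III}
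\end{align}

\emph{(iii)} In all cases, with $\xi\in\F^h$ and $\eta\in\F^m$,
\begin{align}
R_0={}&\sum_{\xi\ne0}\sum_\eta Q\bigl(\wh X(\xi),F^+(\xi,\eta),F^-(\xi,\eta)\bigr)\notag\\
&+\sum_{\eta\ne0}Q\bigl(|X|,G(\eta),F^-(0,\eta)+2^hW_f(\eta)\bigr),\label{eq_gen}
\end{align}
where
\begin{align*}
F^\pm(\xi,\eta)&=\sum_{u\in M}(-1)^{\eta\cdot u}\bigl(\wh Y_u(\xi)\pm\wh Z_u(\xi)\bigr),\\
G(\eta)&=\sum_{u\in M}(-1)^{\eta\cdot u}\kappa_u.
\end{align*}
If $\eps=-k<0$, all exponents in the double sum of \eqref{eq_gen} lie in $[-11k,11k]$. Up to a factor that is a power of 2, this double sum belongs to a finite set depending only on $k$.
\end{theorem}
\begin{proof}
The dual word $(\gamma\cdot s)_{s\in S}$ has weight $(n-\wh S(\gamma))/2$, so $D=\sum_\gamma t^{\wh S(\gamma)}$. Let $S=S(T)$ with $T=(X,Y,Z)$, and write $\gamma=(\chi,\psi)$, $\psi\in\F^2$. As $\psi$ varies, the signs $(-1)^{\psi\cdot v_i}$ run through the four triples with product 1. So the four vectors $\gamma$ with a given $\chi$ contribute
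\[
Q\bigl(\wh X(\chi),\,\wh Y(\chi)+\wh Z(\chi),\,\wh Y(\chi)-\wh Z(\chi)\bigr).
\]
For any trio $T$, let $R(T)$ be the sum of these expressions over $\chi\ne0$. Then $D=Q(x,y+z,y-z)+R(T_q)$.

\emph{Block trios.} Let $T$ be any block trio and $\chi=(\xi,\eta)$. If $\xi\ne0$, then $\wh K(\xi)=0$. The regular blocks contribute nothing, and $\wh Y(\chi)\pm\wh Z(\chi)=F^\pm(\xi,\eta)$. If $\xi=0$ and $\eta\ne0$, then $\wh X(\chi)=|X|$ and
\begin{align*}
\wh Y(\chi)+\wh Z(\chi)&=\sum_{u\in\F^m}(-1)^{\eta\cdot u}(2^h-\kappa_u)=-G(\eta),\\
\wh Y(\chi)-\wh Z(\chi)&=F^-(0,\eta)+2^hW_f(\eta).
\end{align*}
Since $Q$ is even in its second argument, $R(T)$ equals the right side of \eqref{eq_gen}. We put $R_0=R(T_0)$.

\emph{Grafting.} Apply this to $T_i$, $i\ge1$, for which $M=\{0\}$. The terms of the double sum do not depend on $\eta$, and their total is $2^{m_i}R(T_{i-1})$. Further, $G=\kappa_0=x_i-\eps$ by \eqref{eq_excess}, and $F^-(0,\eta)=y_i-z_i$. So
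\[
R(T_i)=2^{m_i}R(T_{i-1})+R_i,
\]
and \eqref{eq_main} follows.

\emph{Type I.} Here $F^\pm=G=0$, and $\wh X(\xi)=0$ for $\xi\ne0$. Since $Q(0,0,0)=4$, we get \eqref{eq_I}.

\emph{Type II.} If $\xi$ has weight $j$, then $\wh X(\xi)=\wh Y(\xi)=5-2j$ and $\wh Z(\xi)=(-1)^j(5-2j)$. Each of the five vectors of weight 1 or 4 contributes $3t^3+t^{-9}$. Each of the ten vectors of weight 2 or 3 contributes $t^3+3t^{-1}$. This gives \eqref{eq_II}.

\emph{Type III.} Here $F^-=0$, $F^+=G=2+2(-1)^{\eta\cdot e}$, and $\wh X(\xi)=-1$ for $\xi\ne0$. The double sum equals $3\cdot2^{m-1}\bigl(Q(-1,4,0)+Q(-1,0,0)\bigr)$, which gives \eqref{eq_III}.

\emph{The last assertions.} Let $\eps=-k<0$, let $T_0=(X,Y,Z)$, and let $\chi=(\xi,\eta)$ with $\xi\ne0$. As $X$ affinely spans $K$, there are $p,p'\in X$ such that $a=p+p'$ satisfies $\chi\cdot a=1$. The sets $Y'=Y+\{p,p'\}$ and $Z'=Z+\{0,a\}$ are disjoint, since $0\notin X+Y+Z$. Both have period $a$, so their transforms vanish at $\chi$. They contain $Y+p$ and $Z$, respectively. Hence
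\begin{align*}
|\wh Y(\chi)|+|\wh Z(\chi)|&\le|Y'|-|Y|+|Z'|-|Z|\\
&\le2^{g_0}-|Y|-|Z|=|X|+k.
\end{align*}
The exponents are therefore at most $2|X|+k\le11k$ in absolute value. Finally, up to a power of 2, the double sum depends only on $X$, the sets $Y_u,Z_u$ for $u\in M$, and the linear dependencies among the elements of $M$. By Theorem \ref{th_codes}(iv), these data have finitely many possibilities for each $k$.
\end{proof}

Combining this with the converse part of Theorem \ref{th_codes}, we obtain an exact list.

\begin{corollary}
Let $r\ge7$ and $2^{r-2}-1\le n<2^{r-1}$. The spectra of quasi-perfect $[n,n-r,4]$ codes are exactly those given by \eqref{eq_MW}--\eqref{eq_III}, where $T_0$ is a trio of Type I, II or III with excess $n-2^{r-2}$, and the graftings are arbitrary subject to $g_q=r-2$. For $q\ge1$ the trio $T_0$ must satisfy the maximality condition of Lemma \ref{lem_complete}, and for $q=0$ the completeness condition.
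\end{corollary}

\begin{remark}
The Walsh coefficients cannot be eliminated. Let $f$ be any function on $\F^m$, $m=r-2$, with no constant derivative $\partial_af$, $a\ne0$. Type I with $h=q=0$ gives a quasi-perfect code of length $2^m+1$ with
\begin{align*}
D={}&t^{2^m+1}+t^{1-2^m}+2(2^m-1)t\\
&+t^{-1}\sum_{\eta\in\F^m}\bigl(t^{W_f(\eta)}+t^{-W_f(\eta)}\bigr).
\end{align*}
So the spectrum of this code and the multiset of the numbers $|W_f(\eta)|$ determine each other.
\end{remark}

As a check, take Type I with $m=1$, $f(u)=u$, $\eps=2^{r-4}$, and one grafting with $m_1=1$. This is the Panchenko code of length $5\cdot2^{r-4}$. Formula \eqref{eq_main} gives
\[
D=t^{5\eps}+10t^{\eps}+5t^{-3\eps}+16(\eps-1),
\]
in agreement with \cite[Theorem 8]{AD}.

\section{On correction of erasure patterns of weights 4 and 5}
Let $\delta_\rho$ be the fraction of erasure patterns of weight $\rho$ that a code corrects. For distance 4, by \cite[Theorem 9]{AD},
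\[
\delta_4=1-\frac{A_4}{\binom n4},\qquad\delta_5=1-\frac{(n-4)A_4+A_5}{\binom n5}.
\]
The moment $\mu_j=2^{-r}\sum_sD_ss^j$ counts the ordered $j$-tuples of columns with sum zero. Hence $24A_4=\mu_4-3n^2+2n$ and $120A_5=\mu_5$, and Theorem \ref{th_main} gives $\delta_4$ and $\delta_5$ exactly.

We illustrate this for $r=7$, $n=31$, a length that doubling cannot produce. Complete caps in this space have been classified by computer \cite{KL}; here the spectra follow by hand. Theorem \ref{th_codes} leaves three possibilities.

$\bullet$ Type II and one grafting with $m_1=1$. Formula \eqref{eq_main} gives
\[
D^{(1)}=t^{31}+3t^{11}+50t^3+61t^{-1}+10t^{-9}+3t^{-21}.
\]

$\bullet$ Type III with $m=3$ and $q=0$. By Lemma \ref{lem_complete}(d), $f$ is constant on one or two of the three pairs $\{u,u+e\}$. In both cases $|W_f|$ takes the values $4,2,0$ with multiplicities $2,4,2$. As $y-z=4W_f(0)$, only this multiset matters, and
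\begin{align*}
D^{(2)}={}&t^{31}+2t^{13}+3t^7+4t^5+20t^3+48t+27t^{-1}\\
&+4t^{-3}+12t^{-5}+4t^{-11}+2t^{-19}+t^{-25}.
\end{align*}

$\bullet$ Type III with $m=2$ and one grafting with $m_1=1$. The class sizes of $T_0$ are $3,6,6$, and $|W_f(\eta)|$ is 0 or 2 according as $\eta\cdot e$ is 0 or 1. Whichever class is enlarged, \eqref{eq_main} again gives $D^{(2)}$.

So quasi-perfect $[31,24,4]$ codes have exactly two spectra. Table \ref{tab1} compares them.

\begin{table}[htbp]
\caption{Quasi-perfect $[31,24,4]$ codes}
\label{tab1}
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
spectrum&$A_4$&$A_5$&$\delta_4$&$\delta_5$\\\hline
$D^{(1)}$&410&1060&0.9870&0.9286\\
$D^{(2)}$&439&914&0.9860&0.9249\\\hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}
\bibitem{DT} A. A. Davydov and L. M. Tombak, ``Quasiperfect linear binary codes with distance 4 and complete caps in projective geometry,'' \emph{Probl. Inf. Transm.}, vol. 25, pp. 265--275, 1989.
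\bibitem{AD} V. B. Afanassiev and A. A. Davydov, ``Weight spectrum of quasi-perfect binary codes with distance 4,'' arXiv:1703.04106, 2017.
\bibitem{CC} H. H. Chen and C.-S. Cheng, ``Doubling and projection: a method of constructing two-level designs of resolution IV,'' \emph{Ann. Statist.}, vol. 34, pp. 546--558, 2006.
\bibitem{XC} H. Xu and C.-S. Cheng, ``A complementary design theory for doubling,'' \emph{Ann. Statist.}, vol. 36, pp. 445--457, 2008.
\bibitem{DFP} A. A. Davydov, G. Faina, and F. Pambianco, ``Constructions of small complete caps in binary projective spaces,'' \emph{Des. Codes Cryptogr.}, vol. 37, pp. 61--80, 2005.
\bibitem{Kemp} J. H. B. Kemperman, ``On small sumsets in an abelian group,'' \emph{Acta Math.}, vol. 103, pp. 63--88, 1960.
\bibitem{BDM} T. Boothby, M. DeVos, and A. Montejano, ``A new proof of Kemperman's theorem,'' arXiv:1301.0095, 2013.
\bibitem{Gr} D. J. Grynkiewicz, ``A step beyond Kemperman's structure theorem,'' \emph{Mathematika}, vol. 55, pp. 67--114, 2009.
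\bibitem{BW} A. A. Bruen and D. L. Wehlau, ``Long binary linear codes and large caps in projective space,'' \emph{Des. Codes Cryptogr.}, vol. 17, pp. 37--60, 1999.
\bibitem{Weh} D. L. Wehlau, ``Complete caps in projective space which are disjoint from a subspace of codimension two,'' arXiv:math/0403031.
\bibitem{Gee} J. Geelen, ``A geometric version of the Andr\'asfai--Erd\H{o}s--S\'os theorem,'' arXiv:1401.5769, 2014.
\bibitem{Kl} D. J. Kleitman, ``On a combinatorial conjecture of Erd\H{o}s,'' \emph{J. Combin. Theory}, vol. 1, pp. 209--214, 1966.
\bibitem{GN} J. Geelen and P. Nelson, ``The critical number of dense triangle-free binary matroids,'' arXiv:1406.2588, 2014.
\bibitem{Kn} M. Kneser, ``Absch\"atzung der asymptotischen Dichte von Summenmengen,'' \emph{Math. Z.}, vol. 58, pp. 459--484, 1953.
\bibitem{EZ} C. Even-Zohar, ``On sums of generating sets in $\mathbb{Z}_2^n$,'' \emph{Combin. Probab. Comput.}, vol. 21, pp. 916--941, 2012; arXiv:1108.4902.
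\bibitem{MWS} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}. Amsterdam: North-Holland, 1977.
\bibitem{KL} M. Khatirinejad and P. Lison\v{e}k, ``Classification and constructions of complete caps in binary spaces,'' \emph{Des. Codes Cryptogr.}, vol. 39, pp. 17--31, 2006.
\end{thebibliography}
\end{document}
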